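\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Derivation of the Age-Optimum Cyclic Schedule for Two Generate-at-Will Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two generate-at-will sources with positive weights share an error-free server that never idles. Their service times are independent, with source-dependent distributions having positive means and finite second moments. Gamgam, Akar and Ulukus found, in closed form, the cyclic schedule that minimizes the weighted sum age of information (AoI) in this system. We give a short, self-contained proof of their theorem, with two misprints in its statement corrected. The proof assigns an index to each source. The AoI of round robin is an average of the two indices, while a repeated transmission costs at least its source's index per unit time. Hence, the source with the larger index should never be served twice in a row, and it only remains to minimize a function of the form $u+\psi/u$. The equality case of this argument also identifies all optimum cyclic schedules.
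\end{abstract}

\section{Introduction}
A base station that polls several sensors over one channel can refresh its knowledge of one sensor only by letting its knowledge of the others grow stale. Staleness is measured by the age of information (AoI), the time since the latest delivered sample was taken. In the generate-at-will (GAW) model, a source takes a fresh sample whenever it is polled. A cyclic GAW (C-GAW) server polls by repeating a finite pattern, and the design problem is to choose the pattern with the smallest weighted sum of mean ages, called the system AoI.

Gamgam, Akar and Ulukus \cite[Theorem~1]{gau} solved this problem for two sources with independent, heterogeneous service times and no packet errors. An optimum pattern serves one source a certain number of times and the other source once. This number is an explicit function of the weights and the first two moments of the service times.

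Their proof has five stages. It computes the mean age of each source from the gaps between its transmissions. It then shows that, for fixed numbers of transmissions, a balanced placement minimizes both ages at once. Next, it writes the AoI of a balanced pattern as an average over two shorter patterns. This leaves two families of patterns, each of which is optimized by differentiation. Finally, an argument by contradiction shows that the two families cannot both improve on round robin (RR).

We instead decide at the outset which source may be repeated. In the same setting, this paper provides the following:
\begin{itemize}
\item We express the system AoI directly in terms of the runs of the pattern. This brings out an index $\rho_n$ for each source.
\item We compare an arbitrary pattern with a single one-parameter family through one chain of inequalities, \eqref{eq:key} below. This replaces the balancing step, the decomposition of balanced patterns, and the comparison of two families. The closed form then follows without differentiation.
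\item We read off all optimum patterns from the equality case.
\end{itemize}
The theorem belongs to \cite{gau}, and our contribution is its proof, which uses no result of \cite{gau}. The only outside tool is the strong law of large numbers.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes the model. The AoI formula is derived in Section~\ref{sec:analysis} and the theorem is proved in Section~\ref{sec:opt}. Section~\ref{sec:example} works out an example, which also shows that the two misprints must be corrected. We close in Section~\ref{sec:conclusions}.

\section{Related Work} \label{sec:related}
The closest work is \cite{gau}, which extends the conference paper \cite{ciss}. We keep its model and much of its notation. Averaging over the pieces of a pattern, as we do, already appears for balanced patterns in \cite[Lemma~2]{gau}. The later papers \cite{drops} and \cite{massive} allow packet errors and construct near-optimum two-source patterns, again by balancing the placement of transmissions. We know of no earlier proof for heterogeneous random service times that avoids balancing.

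Slotted versions of the problem are older. For deterministic unit service times, it is the maintenance problem with linear costs studied in \cite{agh}. An optimum policy for two objects, with costs depending on the time since the last service, is determined in \cite{ab}. Arguments that cut a cyclic schedule into shorter ones are applied to slotted AoI problems in \cite{tm}.

Two devices in our proof are standard. Bounding a ratio by comparing its numerator with $\lambda$ times its denominator is the basis of Dinkelbach's method \cite{dinkelbach}. Summing the area under the age curve one transmission at a time is usual in semi-Markov formulations of AoI problems, e.g., \cite{bedewy}. Both are used for single-source blocklength selection in \cite{wj}, where $\lambda$ is also bounded by the AoI of a simple schedule, as it is here. What we add is the index $\rho_n$ and the observation that comparing it with the AoI of RR settles the structure of the optimum pattern.

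\section{System Model} \label{sec:model}
There are two sources, with weights $w_1,w_2>0$ such that $w_1+w_2=1$. Whenever $n$ denotes one source, $m=3-n$ denotes the other. The server transmits one packet at a time, without idling or errors, and each packet is generated when its transmission begins. All service times are independent. Those of source-$n$ are identically distributed, with mean $s_n>0$ and second moment $q_n<\infty$.

The age $\Delta_n(t)$ is $t$ minus the generation time of the last delivered source-$n$ packet, and the initial ages are finite. With $\Delta(t)=w_1\Delta_1(t)+w_2\Delta_2(t)$, the system AoI is the almost sure limit
\begin{align}
\E[\Delta]=\lim_{T\to\infty}\frac1T\int_0^T\Delta(t)\,dt. \label{eq:def}
\end{align}

The server repeats a finite pattern of 1s and 2s. We only consider patterns containing both sources, since all others have infinite system AoI. A \emph{run} is a maximal block of consecutive transmissions from one source. Discarding finitely many initial transmissions does not affect \eqref{eq:def}, so we may rotate any pattern into the form
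\begin{align}
P=[1^{a_1},2^{b_1},\ldots,1^{a_R},2^{b_R}],\qquad a_i,b_i\ge1, \label{eq:pattern}
\end{align}
where $n^k$ stands for a source-$n$ run of length $k$. As in \cite{gau}, the policies $(k,1)$ and $(1,k)$ have the patterns $[1^k,2]$ and $[1,2^k]$, respectively, and $(1,1)$ is RR. A pattern is \emph{optimum} if no pattern, of any size, has a smaller system AoI.

\section{Analytical Method} \label{sec:analysis}
Let $\mu=w_1s_1+w_2s_2$. We define the \emph{index} of source-$n$, and the \emph{cost} of a source-$n$ run of length $k$, by
\begin{align}
\rho_n&=\mu+\frac{q_n}{2s_n}+w_ms_m, \label{eq:rho}\\
C_n(k)&=ks_n\rho_n+w_ms_n^2\,\frac{k(k-1)}{2}. \label{eq:cost}
\end{align}

\begin{lemma} \label{lem:formula}
The system AoI of the pattern \eqref{eq:pattern} is
\begin{align}
\E[\Delta]=\frac{\sum_{i=1}^R\big(C_1(a_i)+C_2(b_i)\big)}{\sum_{i=1}^R(a_is_1+b_is_2)}. \label{eq:formula}
\end{align}
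\end{lemma}

\begin{proof}
Consider successive passes through $P$. Their durations are i.i.d., with mean equal to the denominator of \eqref{eq:formula}. We show that the numerator is the mean area under $\Delta(t)$ in any pass after the first.

Just after the $j$th packet of a source-$n$ run is delivered, the mean ages of source-$n$ and source-$m$ are $s_n$ and $s_m+js_n$. Thus, the current value $D$ of $\Delta(t)$ has mean $\mu+jw_ms_n$. The next transmission, say from source-$\ell$, has a duration $S$ independent of $D$. It contributes the area $DS+S^2/2$, whose mean is
\begin{align}
\Big(\mu s_\ell+\frac{q_\ell}{2}\Big)+jw_ms_ns_\ell .
\end{align}
Charge the bracketed term to this transmission and the other term to the preceding one, reading $P$ cyclically. In a source-$n$ run of length $k$, we have $\ell=n$ for $j<k$ and $\ell=m$ for $j=k$. The total charge of the run is therefore
\begin{align*}
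k\Big(\mu s_n+\frac{q_n}{2}\Big)+\sum_{j=1}^{k-1}jw_ms_n^2+kw_ms_ns_m=C_n(k),
\end{align*}
and summing over the runs gives the numerator.

It remains to take the usual limit. After the first pass, the area of a pass is a fixed function of the service times in that pass and the previous one. The strong law of large numbers thus applies to the even and the odd passes separately. This gives \eqref{eq:formula} as $T$ runs through the ends of passes, and hence for all $T\to\infty$, since the integral in \eqref{eq:def} is nondecreasing and the ratio of successive end times tends to one.
\end{proof}

\section{Optimum Pattern for Two Sources} \label{sec:opt}
By Lemma~\ref{lem:formula}, the system AoI of the policy $(k,1)$ is
\begin{align}
f(k)=\frac{C_1(k)+s_2\rho_2}{ks_1+s_2},\qquad k=1,2,\ldots. \label{eq:f}
\end{align}
If source-1 has the smaller index, no other policies are needed.

\begin{lemma} \label{lem:key}
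If $\rho_1\le\rho_2$, then every pattern has system AoI at least $\lambda=\inf_{k}f(k)$.
\end{lemma}

\begin{proof}
Since $f(1)=(s_1\rho_1+s_2\rho_2)/(s_1+s_2)$, we have $\lambda\le f(1)\le\rho_2$. Hence, for all integers $a,b\ge1$,
\begin{align}
C_1(a)+C_2(b)&\ge C_1(a)+bs_2\rho_2 \nonumber\\
&=(as_1+s_2)f(a)+(b-1)s_2\rho_2 \nonumber\\
&\ge\lambda\,(as_1+bs_2). \label{eq:key}
\end{align}
Apply this to each term in the numerator of \eqref{eq:formula}.
\end{proof}

The closed form of \cite{gau} is written in terms of the parameters
\begin{align}
\psi_n=\frac{s_nq_m-q_ns_m+(w_n+1)s_n^2s_m-w_ms_m^2s_n}{s_nw_m}. \label{eq:psi}
\end{align}
These simply measure the gap between the two indices:
\begin{align}
\psi_n=s_m(s_1+s_2)+\frac{2s_m}{w_m}(\rho_m-\rho_n). \label{eq:gap}
\end{align}
Indeed, \eqref{eq:rho} gives
\begin{align*}
2s_m(\rho_m-\rho_n)=q_m-\frac{q_ns_m}{s_n}+2w_ns_ns_m-2w_ms_m^2,
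\end{align*}
and adding $w_ms_m(s_n+s_m)$ yields $w_m\psi_n$, because $2w_n+w_m=w_n+1$.

\begin{theorem}[{\cite[Theorem~1]{gau}}, misprints corrected] \label{thm:main}
In the model of Section~\ref{sec:model}, at most one of $\psi_1$ and $\psi_2$ exceeds $(s_1+s_2)^2$. Moreover:
\begin{enumerate}
\item If neither does, then RR is optimum.
\item If $\psi_1>(s_1+s_2)^2$, then the better of $(\lfloor x^*\rfloor,1)$ and $(\lceil x^*\rceil,1)$ is optimum, where $x^*=(\sqrt{\psi_1}-s_2)/s_1$.
\item If $\psi_2>(s_1+s_2)^2$, then the better of $(1,\lfloor y^*\rfloor)$ and $(1,\lceil y^*\rceil)$ is optimum, where $y^*=(\sqrt{\psi_2}-s_1)/s_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The statement is symmetric in the two sources, so let $\rho_1\le\rho_2$. By \eqref{eq:gap}, $\psi_1>0$ and $\psi_2\le s_1(s_1+s_2)<(s_1+s_2)^2$. This proves the first assertion and rules out case 3.

By Lemma~\ref{lem:key}, it suffices to minimize $f$. With $u=ks_1+s_2$, the numerator of \eqref{eq:f} equals
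\begin{align*}
\rho_1u+s_2(\rho_2-\rho_1)+\frac{w_2}{2}(u-s_2)(u-s_1-s_2),
\end{align*}
so that, by \eqref{eq:gap},
\begin{align}
f(k)=\rho_1+\frac{w_2}{2}\Big(u+\frac{\psi_1}{u}-s_1-2s_2\Big). \label{eq:closed}
\end{align}
Moving from $u$ to $u'>u$ changes $u+\psi_1/u$ by
\begin{align}
(u'-u)\Big(1-\frac{\psi_1}{uu'}\Big). \label{eq:diff}
\end{align}
Since $u=\sqrt{\psi_1}$ corresponds to $k=x^*$, the function $f$ decreases for $k\le x^*$ and increases for $k\ge x^*$. In case 1, $x^*\le1$ and the minimum is at $k=1$. In case 2, $x^*>1$ and the minimum is at $\lfloor x^*\rfloor$ or $\lceil x^*\rceil$.
\end{proof}

The two misprints in \cite{gau} are the following. First, the entries of each policy pair are transposed in the statement of its Theorem~1, e.g., $(1,\lfloor x^*\rfloor)$ is printed although $x^*$ is derived there for the family $(k,1)$. Second, its equation (44) gives $y^*$ as $(\sqrt{\psi_2}-s_2)/s_1$, whereas the zero of the derivative in its equation (41) is the value stated above. Theorem~\ref{thm:main} is thus the statement to which the derivation in \cite{gau} leads.

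The proof also decides the rounding and the question of uniqueness.

\begin{corollary} \label{cor:all}
Label the sources so that $\rho_1\le\rho_2$. Let $u_k=ks_1+s_2$, and let $k^*$ be the least positive integer with $u_{k^*}u_{k^*+1}\ge\psi_1$. The pattern \eqref{eq:pattern} is optimum if and only if $b_i=1$ and $a_i=k^*$ for every $i$, with $a_i=k^*+1$ also allowed when $u_{k^*}u_{k^*+1}=\psi_1$.
\end{corollary}

\begin{proof}
The pattern is optimum exactly when every pair $(a_i,b_i)$ gives equality throughout \eqref{eq:key}. By \eqref{eq:cost}, this means that $b_i=1$ and $f(a_i)=\lambda$. By \eqref{eq:closed} and \eqref{eq:diff}, $f(k+1)-f(k)$ has the sign of $u_ku_{k+1}-\psi_1$, which is strictly increasing in $k$. The minimizers of $f$ are therefore as stated.
\end{proof}

\section{Numerical Example} \label{sec:example}
Take deterministic service times $s_1=3$ and $s_2=1$, with $w_1=1/4$ and $w_2=3/4$. Then $\rho_1=15/4$ and $\rho_2=11/4$, so only source-2 may be repeated. From \eqref{eq:gap}, $\psi_2=36>16$, hence $y^*=3$ and the policy $(1,3)$ is optimum. Table~\ref{tab:example} lists the values of \eqref{eq:formula} for nearby policies.

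\begin{table}[h]
\caption{System AoI for the example}
\label{tab:example}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
Policy & $(3,1)$ & $(2,1)$ & $(1,1)$ & $(1,2)$ & $(1,3)$ & $(1,4)$\\ \hline
$\E[\Delta]$ & $\frac{227}{40}$ & $\frac{32}{7}$ & $\frac{7}{2}$ & $\frac{17}{5}$ & $\frac{27}{8}$ & $\frac{95}{28}$\\ \hline
\end{tabular}
\end{table}

Both corrections are needed here. Keeping the transposed pairs would select $(3,1)$. Keeping the printed formula for $y^*$, whose value is $5/3$, would select $(1,2)$. Keeping both would select $(1,1)$. Each of these is strictly worse than $(1,3)$.

\section{Conclusions} \label{sec:conclusions}
For two error-free GAW sources with independent service times, the structure of the optimum cyclic schedule follows from one comparison: a repeated transmission from the source with the larger index costs more per unit time than RR does. This gives a short proof of the theorem of \cite{gau}, together with a description of all optimum patterns. The argument relies on the fact that the position within the current run determines both mean ages. This fails with packet errors or with three or more sources, and we make no claim about those cases.

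\end{document}
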